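# The Statistical Price of Worst-Case Posterior Sampling for Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The posterior of the nuclear-norm prior can be sampled in polynomial time for every design and every response, but it can be far less accurate than its own mode. We show that no other prior removes this defect while keeping the guarantee. For an $n\times n$ matrix of rank $r$ in unit noise, the minimax squared error is of order $rn$. We consider arbitrary priors, asking only for the usual prior mass condition at the zero matrix. Under the randomized exponential time hypothesis, every prior with a polynomial-time sampler misses the minimax rate by a power of $n$, already at rank one. Under the hypothesis that a planted solution of $k^{2-\epsilon}$ random quadratic equations in $k$ unknowns is hard to find, we determine the power. The best possible squared contraction radius is $\sqrt{rn^3}$, up to a factor $n^{o(1)}$, and the nuclear-norm prior attains it. The lower bounds also hold when entries are missing at random. They require the sampler to accept linear designs other than masks.

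## 1 Introduction

A low-rank matrix can be estimated in polynomial time at nearly the minimax rate (Keshavan et al., 2010; Negahban and Wainwright, 2012). Bayesian treatments have so far secured speed and accuracy separately. Priors built from factorizations give nearly minimax procedures (Mai and Alquier, 2015), but have no worst-case sampling guarantee. Tolbert (2026) gives such a guarantee for the nuclear-norm prior, for every mask and all data, and extends it to an unknown noise precision. The experiments in that paper also find that the posterior can be no more accurate than predicting zero on instances where the penalized estimator is informative.

It is natural to hope that a better prior would repair this, perhaps one with more hyperparameters or one far from log-concave. We ask how fast a posterior can contract if it must remain samplable for all data. We assume nothing about the form of the prior, so the lower bounds have to be computational.

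**Contributions.**

- *Rank minimization from any accurate posterior* (Proposition 1). An accurate posterior may consist entirely of full-rank matrices. We add random observations that act on every prior as a log-determinant penalty. One posterior draw then gives a low-rank solution of a linear system.
- *A polynomial loss* (Theorem 1). Under the exponential time hypothesis, a sampler running in time $n^C$ forces a loss of $n^{c_0/C}$ against the minimax rate.
- *The exact exponent* (Theorems 2 and 3). Under an average-case hypothesis, no tractable prior improves on the nuclear-norm prior by any power of $n$. Completing a rank-one matrix with such a prior then takes $n^{3/2-o(1)}$ entries (Corollary 2).

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $\mathbb B(L,a)$ for the closed Frobenius ball. For a matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$, let
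$$\operatorname{tail}_R(M):=\sum_{i>R}\sigma_i=\min_{\operatorname{rank}M_1\le R}\|M-M_1\|_*.$$
The rank is $r=\lceil n^\xi\rceil$ and the sampling probability is $p=n^{-\zeta}$, for fixed rationals $\xi\in[0,1)$ and $\zeta\in[0,1]$. The expected number of observed entries is $N=pn^2$.

## 2 Background and related work

Lower bounds on posterior contraction are known for particular families of priors. Castillo et al. (2015) show that the Bayesian lasso contracts slowly, and Agapiou and Wang (2024) give a lower bound for all Gaussian priors over Besov classes. These arguments use the form of the prior.

Hardness of posterior sampling is also known for particular priors. Gupta et al. (2024) construct one from a one-way function, and Bruna and Han (2024) treat the uniform prior on the hypercube. Positive results beyond log-concavity, such as those of Montanari and Wu (2023) and Kumar et al. (2025), concern data drawn from the model.

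Computational lower bounds for point estimators include Berthet and Rigollet (2013), Zhang et al. (2014) and Hardt et al. (2014). The last two require the output to be sparse or of low rank. A posterior draw is under no such obligation, and the estimation problem by which we judge the prior is computationally easy. To our knowledge, no earlier result limits the contraction of all tractable posteriors for low-rank matrices.

## 3 The priors

A *prior* is a sequence $\pi=(\pi_n)$ of probability measures on $\mathbb R^{n\times n}$. It may depend on $r$ and $p$. A hierarchical prior enters through its marginal on the matrix. The main example is the prior of Tolbert (2026),
$$\mu(\mathrm dL)\propto\exp\left(-\|L\|_*/\lambda-\|L\|^2/B\right)\mathrm dL.$$

### 3.1 Tractability

A *design* is a linear map $X$ from matrices to vectors of observations. We absorb the noise precision into $X$, so the posterior given $y$ is proportional to
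$$e^{-H(L)}\pi(\mathrm dL),\qquad H(L):=\tfrac12\|X(L)-y\|^2.$$
We call $\pi$ *tractable* if a randomized polynomial-time algorithm samples this posterior to total variation distance $1/10$, up to rounding of the output. This is required for every input with at most $3n^2$ observations, entries given to $n$ binary places, and $\|X\|_{\rm op},\|y\|\le n^3$.

### 3.2 Contraction

We judge a prior only on well-behaved matrices. Let $\Theta_r$ consist of the matrices $tUV^\top$ of norm at most $n^3$, where $t\ge0$ and $U,V\in\mathbb R^{n\times r}$ have orthonormal columns and entries bounded in absolute value by $\sqrt{10\log n/n}$. The data are $Y=\Omega\circ(L^*+E)$, where $\Omega$ has independent Bernoulli$(p)$ entries and $E$ has independent standard Gaussian entries.

We say that $\pi$ has *rate* $\rho\ge1$ if, for all large $n$ and with $a=\sqrt{\rho/p}$,
$$\mathbb E_{L^*}\,\pi\big(\mathbb B(L^*,a)\mid Y,\Omega\big)\ge\tfrac12\quad\text{for all }L^*\in\Theta_r,\tag{1}$$
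$$\pi\big(\mathbb B(0,a)\big)\ge e^{-\rho}.\tag{2}$$
The radius $a$ corresponds to a squared error of $\rho/N$ per entry. Condition (2) is the prior mass condition of Ghosal et al. (2000), imposed at a single point. A prior with rate $\rho$ also has every larger rate. For $p=1$, the truncated singular value decomposition has squared error $O(rn)$, and the uniform prior on a fine net of $\Theta_r$ has rate $O(rn\log n)$.

### 3.3 Hardness assumptions

**Hypothesis ETH** (Impagliazzo and Paturi, 2001, in randomized form). For some $\delta_0>0$, no bounded-error algorithm decides 3-SAT on $s$ variables in time $O(2^{\delta_0s})$.

For the second hypothesis, draw $u$ uniformly from the unit sphere of $\mathbb R^k$, and draw independent standard Gaussian $k\times k$ matrices $G_1',\dots,G_m'$. Set
$$G_i:=G_i'-(1-k^{-1/2})\,(u^\top G_i'u)\,uu^\top.\tag{3}$$
Then $u$ solves the equations $u^\top G_iu=0$ up to noise of variance $1/k$.

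**Hypothesis PQ** (planted quadratics). For every $\epsilon\in(0,1)$ and $m=\lceil k^{2-\epsilon}\rceil$, no randomized polynomial-time algorithm given $G_1,\dots,G_m$ finds a unit vector $\hat u$ with $|\langle\hat u,u\rangle|\ge0.9$ with probability at least $1/2$ for all large $k$.

**Remark 1 (Evidence for PQ).** PQ is less established than ETH. The polynomial-time methods we know for such systems need order $k^2$ equations (Hsieh and Kothari, 2022; Johnston et al., 2023), and Hsieh and Kothari give evidence that this is optimal for refutation. Model (3) is a negatively spiked Wishart model. By the formula of Bandeira et al. (2020), its likelihood ratio truncated at degree $2J$ has squared norm
$$1+\sum_{j=1}^J\binom{m/2+j-1}{j}(1-1/k)^{2j}\,\mathbb E\langle u,u'\rangle^{4j}\le1+\sum_{j=1}^J\left(\frac{16e\,jm}{k^2}\right)^j,$$
where $u'$ is an independent copy of $u$ and $J\le m/2$. This tends to 1 when $J=o(k^\epsilon)$, so polynomials of that degree cannot even detect the planted solution.

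## 4 The posteriors

Contraction at every point of the segment from $0$ to a low-rank matrix forces the prior to put mass near the end of that segment (Lemma 1). This does not stop a posterior from preferring matrices of high rank.

To exclude those, we report the observation $LG=0$ for a random matrix $G$. The low-rank matrix we are looking for can be rotated so that it satisfies this equation exactly. The prior does not know $G$, and for any fixed $L$ the average of the new likelihood factor is a negative power of $\det(I+\gamma LL^\top/n)$. Every prior is therefore made to pay the log-determinant penalty of Fazel et al. (2003).

We state the algorithm for $p=1$. For $p<1$, replace $L$ by $\sqrt p\,L$ throughout.

> **Algorithm 1: Rank minimization from one posterior draw**
>
> *Input:* a linear map $\mathcal A$ on $\mathbb R^{n\times n/2}$, a vector $z$, and numbers $\gamma$ and $a=\sqrt\rho$.
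>
> 1. Draw $G\in\mathbb R^{n\times n/2}$ with independent $\mathcal N(0,1/n)$ entries. Draw a uniformly random orthonormal basis $V$ of the orthogonal complement of its column space, and a Haar orthogonal $U\in\mathbb R^{n\times n}$.
> 2. Draw $L$ from the posterior with
> $$H(L)=\frac\gamma2\|LG\|^2+\frac\gamma2\|\mathcal A(U^\top LV)-az\|^2+\frac1{2\gamma}\|L\|^2.$$
> 3. Obtain $L_1$ by deleting the singular values of $L$ that are at most $\sqrt{n/\gamma}$.
> 4. Return $M=U^\top L_1V/a$.

**Proposition 1.** *Let $\pi$ be tractable with rate $\rho\in[n,n^2]$, let $n$ be even, and let $1\le\gamma\le n$. Suppose that $\mathcal A$ has at most $n^2$ outputs and $\|\mathcal A\|_{\rm op}\le1$. Suppose also that some $M_*$ of rank $r$, with equal nonzero singular values, satisfies $\|M_*\|\le\gamma$ and $\|\mathcal A(M_*)-z\|\le1$. Then, with probability at least $0.9-o(1)$, the output of Algorithm 1 satisfies*
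$$\operatorname{rank}M\le600\,\gamma\rho/n,\qquad\|\mathcal A(M)-z\|\le40.$$

For comparison, truncating the nuclear-norm minimizer gives rank $\min\{r\gamma^2,n\}$. At $\gamma\approx\sqrt{n/r}$, the proposition does better exactly when $\rho\ll\sqrt{rn^3}$.

**Theorem 1.** *Assume ETH. There is $c_0>0$ such that, for every $C\ge1$, no prior with a sampler running in time $O(n^C)$ has rate $n^{1+c_0/C}$ at rank one.*

*The sampler is needed only for designs that observe the $n^2$ entries and $O(n^{1/3})$ further bilinear forms $x^\top Lx'$, and that satisfy $\|X(e_ie_j^\top)\|\le2$ for all $i,j$.*

**Theorem 2.** *Assume PQ. For every $\delta\in(0,1/2)$, no tractable prior has rate $\sqrt{rn^3}\,n^{-\delta}$.*

**Theorem 3.** *Let $p=1$. The prior $\mu$ with $\lambda=(r/n^3)^{1/4}$ and $B=n^3$ is tractable and has rate $1568\sqrt{rn^3}$.*

**Corollary 1.** *Assume PQ and let $p=1$. The infimum of the exponents $t$ for which some tractable prior has rate $n^t$ is $(3+\xi)/2$.*

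This follows at once from Theorems 2 and 3. The best tractable rate is the geometric mean of the minimax rate $rn$ and the rate $n^2$ obtained by ignoring the rank.

**Corollary 2.** *Assume PQ and let $N\le\sqrt{rn^3}\,n^{-\delta}$ for some $\delta>0$. Then no tractable prior has rate $N$, that is, squared error per entry at most the noise variance. This remains true if the sampler is required only for designs with $\|X\|_{\rm op}\le1$.*

The proofs are in Appendix C.

**Limitations.** The lower bounds are conditional, and the sharp one needs PQ. We prove a matching upper bound only for $p=1$. Contraction is measured in the matrix completion model, but the hard inputs for the sampler are not masks. We do not know whether a nearly minimax posterior can be sampled for masks alone. The results also leave room for priors that depend on the realized design, and for samplers that succeed only on typical data.

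## Appendix A: Prior mass and posterior draws

Prior mass is usually a hypothesis for contraction. We need an implication in the other direction.

**Lemma 1.** *Let $\pi$ have rate $\rho$, and let $a=\sqrt{\rho/p}$. If $\theta\in\Theta_r$ and $\|\theta\|\le\gamma a$ with $\gamma\ge1$, then $\pi(\mathbb B(\theta,a))\ge e^{-67\gamma\rho}$.*

*Proof.* Fix a truth $L^*\in\Theta_r$ and write $\mathbb B_j=\mathbb B(L^*,ja)$. With $\Delta=\Omega\circ(L-L^*)$, the log-likelihood ratio is $\ell(L)=\langle E,\Delta\rangle-\|\Delta\|^2/2$. We have $\mathbb Ee^{\ell(L)}=1$, and on $\mathbb B_2$ we have $\mathbb E|\ell(L)|\le2\sqrt\rho+2\rho\le4\rho$.

Suppose $\pi(\mathbb B_2)>0$. By Markov's inequality, the $\pi$-average of $\ell$ over $\mathbb B_2$ is at least $-32\rho$ with probability at least $7/8$. On this event Jensen's inequality gives $\int e^\ell\,\mathrm d\pi\ge e^{-32\rho}\pi(\mathbb B_2)$. Hence (1) implies
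$$\frac12\le\frac18+e^{32\rho}\,\frac{\pi(\mathbb B_1)}{\pi(\mathbb B_2)},\qquad\text{so}\qquad\pi(\mathbb B_1)\ge e^{-33\rho}\pi(\mathbb B_2).$$
Apply this at the points $\theta_j=j\theta/\lceil\gamma\rceil\in\Theta_r$. Since $\mathbb B(\theta_j,2a)\supseteq\mathbb B(\theta_{j-1},a)$, induction from (2) gives $\pi(\mathbb B(\theta,a))\ge e^{-\rho-33\lceil\gamma\rceil\rho}$. ∎

This is our only use of (1) and (2) in the lower bounds. In the reductions we replace $L$ by $\sqrt p\,L$, so that Lemma 1 holds with $a=\sqrt\rho$. A design $X$ for the rescaled matrix is the design $\sqrt p\,X$ for the original one. We apply the lemma only when $\gamma\le n$ and $\rho\le n^2$, so the norm bound in the definition of $\Theta_r$ is met. The entry bound holds with probability $1-o(1)$ whenever each singular vector is uniform on the sphere.

The next lemma is a version, for random designs, of a standard device for posterior lower bounds (see Castillo, 2008).

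**Lemma 2.** *Let the function $H\ge0$ and the set $S$ be jointly random. Put $Z=\int e^{-H}\mathrm d\pi$ and draw $L$ from $e^{-H}\pi/Z$. For every $T$,*
$$\mathbb P(L\in S)\le\mathbb P(Z<e^{-T})+e^T\sup_{L_0}\mathbb E\big[e^{-H(L_0)}\mathbf 1\{L_0\in S\}\big].$$

*Proof.* When $Z\ge e^{-T}$, the posterior mass of $S$ is at most $e^T\int_Se^{-H}\mathrm d\pi$. Apply Fubini's theorem. ∎

Both reductions have $H(L)\ge\|L\|^2/(2n)$. Rounding $(X,y)$ to $n$ binary places therefore changes $H$ by at most $2^{-n}n^{O(1)}(1+H)$. When $Z\ge e^{-n^{O(1)}}$, this changes the posterior by $o(1)$ in total variation. The remaining steps have room for numerical error, so we describe them in exact arithmetic.

## Appendix B: A rank gap and some moment bounds

### B.1 A rank gap for 3-SAT

We encode satisfiability in signed combinations of local assignments, as in Arora et al. (1997) and Dinur et al. (2003). The use of linear combinations of a few long blocks follows Lin (2021).

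Fix $b\ge3$ and a formula on $s$ variables, with $s$ large. Let $q=2^{\lceil s/b^2\rceil}$ and $\Sigma=\mathbb F_q^b$. After padding, an assignment is a tuple $x=(x_1,\dots,x_b)\in\Sigma^b$. For scalars $\alpha=(\alpha_i)$ indexed by some of the blocks, write $\alpha x=\sum_i\alpha_ix_i\in\Sigma$.

A *view* is a pair $v=(I,\beta)$, where $I\subseteq[b]$ has three elements and $\beta\in\mathbb F_q^{[b]\setminus I}$. Its *labels* are the pairs $(z,w)\in\Sigma\times\Sigma^I$. An assignment $x$ gives it the label $(\beta x,x_I)$. There are $D=\binom b3q^{b-3}$ views, and $k=Dq^{4b}\le q^{5b}$ pairs of a view and a label.

We regard $\nu\in\mathbb R^k$ as a signed measure $\nu_v$ on the labels of each view. Let $\mathcal U\subseteq\mathbb R^k$ be the subspace defined by the following conditions.

- (a) All the $\nu_v$ have the same total mass.
- (b) $\nu_{I,\beta}(z,w)=0$ if $w$ violates a clause whose variables lie in the blocks $I$.
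- (c) For each $\alpha\in\mathbb F_q^b$ and $i\in[b]$, the image of $\nu_{I,\alpha_{-I}}$ under $(z,w)\mapsto(z+\alpha_Iw,\,w_i)$ is the same for all $I\ni i$.

Here $\alpha_I$ and $\alpha_{-I}$ are the restrictions of $\alpha$ to $I$ and to its complement.

Put $R=\lfloor\sqrt{q/b^3}\rfloor$ and $K=4b^3$. Call the $R$ labels of $v$ with the largest $|\nu_v|$ *listed*. Let $e_v$ be the sum of $|\nu_v|$ over the unlisted labels.

**Lemma 3.** *If the formula is unsatisfiable, every $\nu\in\mathcal U$ satisfies $\mathbf 1^\top\nu\le K\sum_ve_v$.*

*Proof.* Suppose not. Scale $\nu$ so that every view has mass 1. Then $\sum_ve_v<D/K$.

Draw $\alpha$ uniformly. The expectation of $\sum_Ie_{I,\alpha_{-I}}$ is below $\binom b3/K\le1/24$, so this sum is below $1/6$ with probability at least $3/4$. Given $\alpha_{-I}$, two distinct labels have the same *hash* $z+\alpha_Iw$ with probability at most $1/q$. So the probability that some view $(I,\alpha_{-I})$ has two listed labels with the same hash is at most $\binom b3\binom R2/q\le1/12$. Fix an $\alpha$ with the small sum and no such collision.

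Any two triples are joined by a chain of intersecting triples. By (c), the hash therefore has the same signed law $\bar\nu$ in all the views $(I,\alpha_{-I})$. Since $\sum_t|\bar\nu(t)|\ge1$, there is a value $t$ such that the unlisted labels with hash $t$, over all $I$, have total absolute mass below $|\bar\nu(t)|/6$.

Each $I$ then has exactly one listed label $(z^I,w^I)$ with hash $t$, and its mass is nonzero. For $i\in I$, the measure in (c) has absolute mass above $5|\bar\nu(t)|/6$ at $(t,w^I_i)$ and below $|\bar\nu(t)|/6$ at every other point $(t,\cdot)$. Hence $w_i^I$ is the same for all $I\ni i$. By (b), these common values satisfy every clause, a contradiction. ∎

We now pass to matrices. Let $P$ be the orthogonal projection onto $\mathcal U$, and let $h=\mathbf 1/\sqrt D$. For $M\in\mathbb R^{k\times k}$, let $\operatorname{off}(M)$ keep only the entries that join two distinct labels of the same view. Define
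$$Q(M):=\|M-PM\|^2+\|M-MP\|^2+\|\operatorname{off}(M)\|^2.$$
This is a sum of squares of at most $3k^2$ bilinear forms in $M$, and $Q(M)\le3\|M\|^2$.

**Lemma 4.** *If the formula is satisfiable, some unit vector $u$ has $h^\top u=1$ and $Q(uu^\top)=0$. If it is unsatisfiable, every $M$ satisfies*
$$h^\top Mh\le K\operatorname{tail}_R(M)+6Kk\sqrt{Q(M)}.\tag{4}$$

*Proof.* For the first claim, let $\sqrt D\,u$ be the indicator of the labels given by a satisfying assignment.

For the second, put $\varepsilon=\sqrt{Q(M)}$ and $M'=PMP$. Then $\|M-M'\|\le\varepsilon$ and $\|\operatorname{off}(M')\|\le2\varepsilon$. The vector $\nu=M'\mathbf 1/D$ lies in $\mathcal U$, and
$$\mathbf 1^\top\nu=h^\top M'h\ge h^\top Mh-k\varepsilon.$$
Each row of $M'$ satisfies (a), so $\nu_v$ is the vector of row sums of the diagonal block $M'_{vv}$. Bounding nuclear norms by sums of absolute entries gives $\sum_v\|\operatorname{diag}(\nu_v)-M'_{vv}\|_*\le4k\varepsilon$.

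Let $M_1$ be the best rank-$R$ approximation of $M$. Its diagonal blocks have rank at most $R$, and $e_v=\operatorname{tail}_R(\operatorname{diag}\nu_v)$. The nuclear norms of the diagonal blocks of a matrix sum to at most its nuclear norm. Therefore
$$\sum_ve_v\le4k\varepsilon+\|M'-M_1\|_*\le5k\varepsilon+\operatorname{tail}_R(M).$$
Lemma 3 now gives (4). ∎

### B.2 Moment bounds

**Lemma 5.** *Let $U,V\in\mathbb R^{n\times k}$ have independent $\mathcal N(0,1/n)$ entries. For every fixed $L$ with $\|L\|\le50a$, every $1\le R\le k$ and every $K>0$,*
$$\mathbb P\big(\operatorname{tail}_R(U^\top LV)>a/K\big)\le\exp\left(2k^2-\frac{n\sqrt R}{200K}\right).$$

*Proof.* Obtain $L'$ by deleting the top $R$ singular values of $L$. Then $\|L'\|_{\rm op}\le50a/\sqrt R$ and $\operatorname{tail}_R(U^\top LV)\le\|U^\top L'V\|_*$.

Let $\|W\|_{\rm op}\le1$. By rotation invariance, $\langle W,U^\top L'V\rangle$ is distributed as $n^{-1}\sum_{i,j}\sigma_i(L')\sigma_j(W)g_{ij}g'_{ij}$, with independent standard Gaussians $g_{ij},g'_{ij}$. For $|x|\le1/2$ we have $\mathbb Ee^{xgg'}=(1-x^2)^{-1/2}\le e^{x^2}$. Taking $t=n\sqrt R/(100a)$ gives
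$$\mathbb Ee^{t\langle W,U^\top L'V\rangle}\le e^{t^2k\|L'\|^2/n^2}\le e^{kR/4}.$$
The operator-norm unit ball has a $1/2$-net of size at most $5^{k^2}$, and the nuclear norm is at most twice the largest inner product with this net. The probability is thus at most $5^{k^2}e^{kR/4-ta/(2K)}$. ∎

**Lemma 6.** *We have $\mathbb E_\mu\|L\|^2\le2n^3\lambda^2$.*

*Proof.* The singular values have density proportional to $\prod_{i<j}|\sigma_i^2-\sigma_j^2|\prod_ie^{-\sigma_i/\lambda-\sigma_i^2/B}$. Integrate by parts along the vector field $(\sigma_i^t)_i$ and drop the nonnegative term involving $B$. For $t\in\{1,2\}$ this gives
$$\frac1\lambda\mathbb E\sum_i\sigma_i^t\le\mathbb E\Big[t\sum_i\sigma_i^{t-1}+2\sum_{i<j}\frac{\sigma_i^{t+1}-\sigma_j^{t+1}}{\sigma_i^2-\sigma_j^2}\Big].$$
For $t=1$ the right side is $n^2$. For $t=2$ each fraction is at most $\sigma_i+\sigma_j$, so the right side is at most $2n\,\mathbb E\sum_i\sigma_i\le2n^3\lambda$. ∎

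## Appendix C: Proofs of the main results

### C.1 Proof of Proposition 1

Let $\theta=aUM_*V^\top$, so that $\theta G=0$ and $U^\top\theta V=aM_*$. The singular vectors of $\theta$ are uniform on the sphere. With probability $1-o(1)$, Lemma 1 applies to $\theta$ and $\|G\|_{\rm op}\le2$.

On this event $\|X\|_{\rm op}^2\le6\gamma$, and the input meets the bounds of Section 3.1. Each of the three terms of $H$ is at most $2\gamma\rho$ on $\mathbb B(\theta,a)$. Hence $Z\ge e^{-73\gamma\rho}$.

For fixed $L$, integration over the $n/2$ columns of $G$ gives
$$\mathbb Ee^{-H(L)}\le\mathbb Ee^{-\gamma\|LG\|^2/2}=e^{-\Psi(L)},\qquad\Psi(L):=\frac n4\sum_i\log\left(1+\frac{\gamma\sigma_i(L)^2}n\right).$$
Apply Lemma 2 with $T=73\gamma\rho$ to the sets $\{H>74\gamma\rho\}$ and $\{\Psi>74\gamma\rho\}$. An exact draw avoids both with probability $1-o(1)$. The sampler's draw therefore does so with probability at least $0.9-o(1)$.

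Since $\log(1+x)\ge\frac12\min\{x,1\}$, such a draw satisfies
$$\sum_i\min\{\gamma\sigma_i^2/n,\,1\}\le592\,\gamma\rho/n.$$
Thus $\operatorname{rank}L_1\le592\gamma\rho/n$ and $\|L-L_1\|^2\le592a^2$. The bound on $H$ gives $\|\mathcal A(U^\top LV)-az\|^2\le148a^2$. It follows that $\|\mathcal A(M)-z\|\le\sqrt{592}+\sqrt{148}<40$. ∎

### C.2 Proof of Theorem 1

Fix $b$, to be chosen at the end. Suppose that $\pi$ has rate $\rho=a^2=n^{1+1/(150b)}$ and a sampler running in time $O(n^C)$. Given a formula, make the construction of Appendix B.1 and set $n=k^6\le q^{30b}$. Then $\rho\le nq^{1/5}=o(n\sqrt R)$.

**Step 1 (the test).** Draw $U,V$ as in Lemma 5 and write $M=U^\top LV$. Call the sampler with
$$H(L)=\tfrac12\|L\|^2+200\,(h^\top Mh-4a)^2+\tfrac12k^4Q(M).$$
Declare the formula satisfiable if the draw violates (4). By Lemma 4, this never happens for an unsatisfiable formula.

The design consists of the entries and at most $3k^2+1=O(n^{1/3})$ bilinear forms. With probability $1-o(1)$, all rows of $U$ and $V$ have squared norm at most $2k/n$. Then $\|X(e_ie_j^\top)\|^2=1+O(k^6/n^2)$, so the design is of the stated type. We abort otherwise.

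**Step 2 (the normalizing constant).** Suppose the formula is satisfiable, and take $u$ from Lemma 4. Put $f=Uu$, $g=Vu$ and $\theta=4a\,fg^\top$. With probability $1-o(1)$, both $\|f\|$ and $\|g\|$ are $1+o(1)$, and Lemma 1 with $\gamma=5$ gives $\pi(\mathbb B(\theta,a))\ge e^{-335\rho}$.

The matrices $U'=U-fu^\top$ and $V'=V-gu^\top$ are independent of $(f,g)$. We have
$$M=(f^\top Lg)\,uu^\top+F,\qquad F:=uf^\top LV'+U'^\top Lgu^\top+U'^\top LV'.$$
Given $f$ and $g$, every $L\in\mathbb B(\theta,a)$ has $\mathbb E\|F\|^2=O(a^2k/n)=O(a^2k^{-5})$. By Markov's inequality and Fubini's theorem, with probability $1-o(1)$ at least half the prior mass of this ball has $\|F\|\le a/k^2$.

For those $L$ we have $\|L\|\le6a$, $|h^\top Mh-4a|\le2a$ and $Q(M)\le3a^2/k^4$. Hence $H(L)\le820\rho$, and $Z\ge e^{-1160\rho}$.

**Step 3 (the draw).** Apply Lemma 2 with $T=1160\rho$ to the sets
$$\{H>1200\rho\}\qquad\text{and}\qquad\{\|L\|\le50a,\ \operatorname{tail}_R(M)>a/K\}.$$
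For the second set, use Lemma 5 and $\rho+k^2=o(n\sqrt R)$. The sampler's draw avoids both sets with probability at least $0.9-o(1)$.

Avoiding the first set gives $\|L\|\le50a$, $h^\top Mh\ge1.5a$ and $\sqrt{Q(M)}\le50a/k^2$. Avoiding the second then bounds the right side of (4) by $a+o(a)$. So (4) is violated, and the test is correct.

**Step 4 (running time).** The test takes time $n^{C+O(1)}=O(2^{30(C+O(1))s/b})$, where the $O(1)$ in the exponent is absolute. Taking $b$ to be a large enough multiple of $\lceil C/\delta_0\rceil$ contradicts ETH. For this $b$ we have $1/(150b)\ge c_0/C$, with $c_0$ depending only on $\delta_0$. ∎

### C.3 Proof of Theorem 2

Suppose that a tractable prior has rate $\rho=\sqrt{rn^3}\,n^{-\delta}$. We may decrease $\delta$ to make it rational. We solve (3) with $\epsilon=\delta/2$. Let $n$ be the least even integer with $n\ge2rk$. Then $n\le3rk$ and $n=k^{O(1)}$. Put $\gamma=k^{(1+\epsilon)/2}$.

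**Step 1 (the linear system).** For $W\in\mathbb R^{k\times k}$, define
$$\mathcal A_0(W)=\left(\frac{\langle G_1,W\rangle}{5k},\dots,\frac{\langle G_m,W\rangle}{5k},\frac{\operatorname{tr}W}{2\sqrt k}\right),\qquad z_0=\left(0,\dots,0,\frac{\gamma}{2\sqrt k}\right).$$
The map $W\mapsto(\langle G_i,W\rangle)_i$ is an $m\times k^2$ standard Gaussian matrix composed with a contraction. With probability $1-o(1)$ its norm is at most $3k$, and then $\|\mathcal A_0\|_{\rm op}\le1$. Also $\|\mathcal A_0(\gamma uu^\top)-z_0\|^2$ is distributed as $\gamma^2\chi^2_m/(25k^3)$, which tends to $1/25$ in probability.

Let $\mathcal A$ apply $\mathcal A_0$ to $r$ disjoint diagonal $k\times k$ blocks of an $n\times n/2$ matrix and return all other entries unchanged. Let $z$ equal $z_0/\sqrt r$ for each block and zero for the other entries. The hypotheses of Proposition 1 hold for the matrix $M_*$ with $\gamma uu^\top/\sqrt r$ in each block and zeros elsewhere. Let $M$ be the output of Algorithm 1, and suppose it satisfies the conclusion of the proposition.

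**Step 2 (selecting a block).** The block-diagonal part of $M$ has residual at most 40 and lies within distance 40 of $M$. Its best approximation of rank at most $\operatorname{rank}M$ is therefore within distance 40 of it, and can be taken block diagonal. Write the blocks of this approximation as $W_j/\sqrt r$. Then
$$\sum_j\operatorname{rank}W_j\le600\gamma\rho/n,\qquad\frac1r\sum_j\|\mathcal A_0(W_j)-z_0\|^2\le80^2.$$
By Markov's inequality, we can find a block $W$ with
$$\operatorname{rank}W\le R':=1800\,\frac{\gamma\rho}{rn}=O(k^{1-3\epsilon/2}),\qquad\|\mathcal A_0(W)-z_0\|\le140.$$

**Step 3 (recovering $u$).** We use Theorem 2.3 of Candès and Plan (2011). It says that if $m/(k\ell)$ exceeds an absolute constant, then with probability $1-e^{-\Omega(m)}$,
$$\sum_i\langle G_i',S\rangle^2\ge\frac m2\|S\|^2\quad\text{for all }S\text{ of rank at most }\ell.$$
It applies with $\ell=R'+1=o(m/k)$.

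Write $W/\gamma=t\,uu^\top+W^\perp$, where $W^\perp$ is orthogonal to $uu^\top$. The matrix $S=k^{-1/2}t\,uu^\top+W^\perp$ has rank at most $R'+1$, and $\langle G_i',S\rangle=\langle G_i,W\rangle/\gamma$ by (3). Therefore
$$\|W^\perp\|^2\le\|S\|^2\le\frac{2\,(700k)^2}{m\gamma^2}=O(1/k).$$
It follows that $|\operatorname{tr}W^\perp|\le\sqrt{R'+1}\,\|W^\perp\|=o(1)$. The last coordinate of $\mathcal A_0$ gives $|\operatorname{tr}W/\gamma-1|\le280\sqrt k/\gamma=o(1)$.

Hence $t\to1$ and $\|W/\gamma-uu^\top\|\to0$. The top singular vector $\hat u$ of $W$ satisfies $|\langle\hat u,u\rangle|\to1$. The procedure runs in polynomial time and succeeds with probability at least $0.9-o(1)$, which contradicts PQ. ∎

### C.4 Proof of Theorem 3

**Tractability.** The posterior potential is the sum of a quadratic, which is $2/B$-strongly convex and $n^{O(1)}$-smooth, and a convex $\sqrt n/\lambda$-Lipschitz function. For such potentials, lazy random-walk Metropolis has a spectral gap that is inverse polynomial in these parameters and the dimension (Liu and Tong, 2026; Tolbert, 2026, Appendix A).

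Start the chain from the Gaussian defined by the quadratic part. The initial $\chi^2$-divergence is at most the expectation of $e^{\|L\|_*/\lambda}$ under that Gaussian, which is $e^{n^{O(1)}}$. Polynomially many steps therefore suffice.

**Contraction at zero.** Put $v=2n^3\lambda^2=2\sqrt{rn^3}$, and let $\mu_Y$ be the posterior given a fully observed $Y$. These measures are 1-strongly log-concave and differ by linear tilts. The Talagrand and log-Sobolev inequalities thus give $W_2(\mu_Y,\mu_{Y'})\le\|Y-Y'\|$.

Draw $L_0\sim\mu$ independently of the noise $E$. The average of $\mu_{L_0+E}$ is $\mu$. So $w:=\int\|L\|\,\mathrm d\mu_E$ satisfies
$$\mathbb Ew\le\mathbb E\int\|L\|\,\mathrm d\mu_{L_0+E}+\mathbb E\|L_0\|\le2\sqrt v,$$
by Lemma 6.

**Contraction at $L^*$.** Under $\mu_{L^*+E}$, the error $\Delta=L-L^*$ has law proportional to $e^{\phi(\Delta)}\mu_E(\mathrm d\Delta)$, where
$$\phi(\Delta)=\frac{\|L^*\|_*+\|\Delta\|_*-\|L^*+\Delta\|_*}\lambda-\frac{2\langle L^*,\Delta\rangle}B.$$
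Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_2$ is the part orthogonal to both the row space and the column space of $L^*$. Then $\operatorname{rank}\Delta_1\le2r$ and $\|L^*+\Delta_2\|_*=\|L^*\|_*+\|\Delta_2\|_*$. The first numerator thus lies between $0$ and $2\|\Delta_1\|_*\le3\sqrt r\|\Delta\|$. Since $\|L^*\|\le B$, we get $|\phi(\Delta)|\le\kappa\|\Delta\|$ with $\kappa=4\sqrt v$.

Jensen's inequality and Gaussian concentration for $\mu_E$ now give
$$\exp\left(\kappa\int\|L-L^*\|\,\mathrm d\mu_{L^*+E}\right)\le\frac{\int e^{2\kappa\|\Delta\|}\mathrm d\mu_E}{\int e^{-\kappa\|\Delta\|}\mathrm d\mu_E}\le e^{3\kappa w+2\kappa^2}.$$
The expected posterior distance from $L^*$ is therefore at most $3\,\mathbb Ew+2\kappa\le14\sqrt v$. Markov's inequality gives (1) with $a=28\sqrt v$, and Lemma 6 gives (2). Finally, $a^2=1568\sqrt{rn^3}$. ∎

### C.5 Proof of Corollary 2

We may assume that $\delta$ is rational and below $1/2$. Rate $N$ implies rate $\sqrt{rn^3}\,n^{-\delta}$, so the proof of Theorem 2 applies. Undoing the rescaling of Appendix A, the design used there has squared operator norm at most
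$$6\gamma p\le6\,k^{1/2+\delta/4}\sqrt{r/n}\;n^{-\delta}\le6\,n^{-3\delta/4}$$
with probability $1-o(1)$. This is below 1 for large $n$. ∎
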